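# Nonlinear Data Encoding for Coded Regression: Limits for Dense Queries and Gains for Sparse Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact, one-round computation of least-squares gradients by $n$ workers, some of which straggle. The data consist of $m$ samples with $d$ features, and each worker stores $md/k$ real numbers, where $k=n/r$ is an integer and $r\ge2$. Polynomially coded regression (PCR) decodes from any $2k-1$ workers. The lower bound that accompanies it is $k$, and assumes linear encoding. We allow nonlinear encoding, computation and decoding, and require only that stored data and messages be smooth on some open set of inputs. We prove that PCR is exactly optimal in this class when $d\ge32k^2m$ and the message length lies between $d$ and $md/(16k^2)$. The answer changes if the master only queries sparse vectors, as in greedy coordinate descent. For fixed $n$, large $d$, and $d^c\le m=o(d)$ with $c>1/2$, we construct a nonlinear code with messages of length $o(md)$ that attains the optimal threshold $k$. With the same resources, codes that store linear combinations of the samples still need $2k-1$ workers.

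## I. Introduction

Large regression models are often trained by spreading the data over many workers. In each iteration a master broadcasts a vector, collects replies, and assembles a gradient. A few slow workers can hold up the whole process, so one stores the data redundantly and decodes from the first replies to arrive. The number of replies that always suffices is called the *recovery threshold*.

Suppose each of $n$ workers stores a fraction $r/n$ of the data. Gradient coding [2] replicates the data and has threshold $n-r+1$. For least squares, Li, Mousavi Kalan, Yu, Soltanolkotabi and Avestimehr [1] introduced PCR, whose threshold is

$$K_{\rm PCR}=2\lceil n/r\rceil-1. \tag{1}$$

They also proved a lower bound of $\lceil n/r\rceil$ for linear encodings.

The same factor of two appears in MatDot codes [3] and in Lagrange coded computing [4], whose matching converse again concerns linear encodings. For the MatDot problem, Yu, Maddah-Ali and Avestimehr [5] showed that the factor is necessary for linear codes with one coded block of each input per worker. Their bound for nonlinear codes over finite fields leaves it open. The factor can be avoided by using two rounds per gradient [6], or by accepting an approximate answer [7].

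Linearity is a substantial restriction in regression. The data are encoded once and queried many times, so expensive preprocessing can pay off. The encoder may factor the data matrix, or precompute some of the products that the workers would find hard to form. Maity, Rawat and Mazumdar [8], for example, encode the Gram matrix instead of the data. This paper asks how far such preprocessing can improve on (1).

### A. Contributions

We consider exact one-round schemes that are smooth on some open set of inputs. Let $k=n/r$ be an integer, with $r\ge2$.

Our first result is a converse for nonlinear encodings. If there are at least $32k^2$ times as many features as samples, and a message is at most a fraction $1/(16k^2)$ of the dataset, then no scheme has threshold below $2k-1$. The proof differentiates the decoding identity with respect to the query. This shows that whatever the encoder precomputes can help with only a small fraction of the Gram matrix.

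Our second result shows that this use of general queries is essential. For sparse queries we construct *Gram-sum coding* (GSC), which stores a factor of the Gram matrix together with $d^{1+\epsilon}$ sums of its entries. Its threshold matches the degrees-of-freedom bound, up to the space taken by these sums. Its messages are polynomially shorter than the dataset, though much longer than those of PCR.

Table I summarizes the resulting separation.

| | linear combinations of samples | nonlinear encoding |
|---|---|---|
| dense queries | $2k-1$ | $2k-1$ |
| sparse queries | $2k-1$ | $k$ |

*Table I. Optimal thresholds in the regime of Corollary 1. Storage and message length are the same in all four cases.*

## II. Problem setting and main results

### A. Distributed gradient computation for regression

Let $X\in\mathbb R^{m\times d}$ be the feature matrix and $G=X^\top X$ its Gram matrix. The gradient of $\frac1m\|Xw-y\|^2$ is $\frac2m(Gw-X^\top y)$. As in [1], the constant term is handled once in advance. The recurring task is therefore to compute $Gw$ for a *query* $w$.

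We consider two query sets.

- **Dense queries.** Every $w\in\mathbb R^d$ is allowed. This is the setting of [1].
- **$t$-sparse queries.** The vector $w$ has at most $t$ nonzero entries, where $t\ge1$. This suffices for methods that change a few weights per step, since the master can update the full gradient by querying the increment.

### B. Coded computation schemes and their recovery thresholds

A scheme with storage $s$ and message length $\ell$ has three components.

- **Encoding functions.** Worker $j\in[n]$ stores $\rho_j(X)\in\mathbb R^s$.
- **Computation functions.** On query $w$, it returns $f_j(X,w)=\phi_j(\rho_j(X),w)\in\mathbb R^\ell$.
- **Decoding functions.** After hearing from a set $S$ of workers, the master outputs $\psi_S((f_j)_{j\in S},w)$.

When comparing with [1], we take $n\mid m$ and $s=md/k$, where $k=n/r$. PCR has $\ell=d$. A limit on $\ell$ is needed, since otherwise the workers could return their shares of an MDS-coded copy of $X$. Some regularity is also needed, since one real number can encode an entire dataset.

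**Definition 1.** A scheme is *regular* if there is a nonempty open set $\Omega\subseteq\mathbb R^{m\times d}$ on which all $\rho_j$ are smooth ($C^\infty$), and the following holds.

- For dense queries, all $f_j$ are smooth on $\Omega\times\Omega'$ for some nonempty open $\Omega'\subseteq\mathbb R^d$.
- For sparse queries, all $f_j(\cdot,w)$ are smooth on $\Omega$ for each allowed $w$.

Nothing is assumed about the decoders, or about smoothness elsewhere. Divisions, pivoting, QR factorizations and eigendecompositions are all permitted.

**Definition 2.** A scheme is *$K$-recoverable* if the output is $Gw$ for every $X$, every allowed $w$, and every $S$ of size $K$. For given $m,d,n,s,\ell$, we denote the least such $K$ over regular schemes by $K^*$ for dense queries, and by $K_t^*$ for $t$-sparse queries.

Our questions are the following.

> - Can nonlinear encoding remove the factor of two in (1)?
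> - Does the answer depend on the queries?

### C. Main results

**Theorem 1.** *Every regular scheme for dense queries that is $K$-recoverable with $K<n$ satisfies*

$$(K+1)\Big(s+\frac{4Km}{d}\,s+4\ell\Big)\ \ge\ 2md. \tag{2}$$

*In particular, let $r\ge2$, let $k=n/r$ be an integer, and let $s=md/k$. If $d\ge32k^2m$ and $d\le\ell\le md/(16k^2)$, then*

$$K^*=K_{\rm PCR}=2k-1 .$$

For the second theorem, let $m_0=\min(m,d)$ and

$$\Delta=m_0d-\binom{m_0}{2}.$$

This is the number of degrees of freedom of $G$.

**Theorem 2.** *For every $\epsilon>0$ there is $\delta\in(0,\frac12)$ such that the following holds for all sufficiently large $d$. If $\ell\ge t(md^{1-\delta}+d)$ and $ns\ge\Delta+d^{1+\epsilon}$, then*

$$\Big\lceil\frac{\Delta}{s}\Big\rceil\ \le\ K_t^*\ \le\ \Big\lceil\frac{\Delta+d^{1+\epsilon}}{s}\Big\rceil . \tag{3}$$

*The lower bound holds for all $d$ and $\ell$, and also for $K^*$.*

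We call an encoding *sample-linear* if $\rho_j(X)=P_jX$ for fixed matrices $P_j$. All encodings allowed in [1] have this form.

**Corollary 1.** *Fix $c>\frac12$, $n$, and $r\ge2$ with $k=n/r$ an integer. There is $\delta>0$ with the following property. Let $d\to\infty$ with*

$$d^c\le m=o(d),\qquad 1\le t\le d^{\delta/2},\qquad s=md/k,\qquad \ell=\lceil2md^{1-\delta/2}\rceil .$$

*Then the optimal thresholds of regular schemes are eventually those in Table I.*

Section III proves the upper bound in Theorem 2. Section IV proves the lower bounds and the corollary.

**Remark 1 (The shape of the data matters).** Theorem 1 needs a condition on $d/m$, as two simple schemes show.

- *Encoding the Gram matrix.* The following variant of [8] uses the symmetry of $G$. Let $K=\lceil d(d+1)/(2s)\rceil\le n$, and split the upper triangle of $G$ into $v_0,\dots,v_{K-1}\in\mathbb R^s$. Then $Gw=\sum_iT_i(w)v_i$ for known $d\times s$ matrices $T_i(w)$. Worker $j$ stores $\sum_ij^iv_i$ and returns its product with each $T_i(w)$, so $\ell=Kd$. Any $K$ replies give $Gw$ by Vandermonde inversion.

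  By Theorem 2, this threshold is optimal whenever $m\ge d$. It is also optimal for both data sizes in the experiments of [1], where $d=7000$ and $s=1.4\times10^7$. There $K^*=2$ with $\ell=2d$, while PCR has thresholds $7$ and $5$.

- *Triangularizing before PCR.* Suppose $m\le d$, $k\ge2$ and $(k-1)\mid m$. Replace $X$ by its upper trapezoidal QR factor. Apply PCR to each group of $k-1$ consecutive rows, omit the known zeros, and let each worker add up its replies. The threshold is $2k-3$, and the storage is $\frac m{k-1}\big(d-\frac{m-k+1}2\big)$. This is at most $md/k$ when $d\le k(m-k+1)/2$.

Thus, for large $m$, the ratio $d/m$ beyond which PCR is exactly optimal has order between $k$ and $k^2$. We do not determine $K^*$ throughout the intermediate range.

**Remark 2 (Other values of $k$).** Let $r\ge2$ and $\ell\ge d$, with $k$ not necessarily an integer. If $K+1<2k$, then $K+1\le2k-1/r$. So (2) gives $K^*\ge\lceil2k\rceil-1$ whenever $16k^2m/d+8k^2\ell/(md)\le1/r$. PCR is then within one worker of optimal.

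For large $k$, choose an integer $\kappa\le k$, merge the workers into groups of $\lfloor k/\kappa\rfloor$, and apply (2) to the groups. Letting $\kappa$ grow slowly shows that $K^*=(2-o(1))k$ whenever $k\to\infty$, $m=o(d)$ and $d\le\ell=o(s)$.

## III. Gram-sum coding

To answer a $t$-sparse query, it is enough to recover $t$ columns of $G$. GSC recovers a column of $G$ from a small fraction of the data columns and some precomputed sums.

### A. Illustrative example

Let $d=\binom N2$, and label the features by the two-element subsets of $[N]$. For each four-element subset, precompute the sum over its three splittings into pairs. For $\{1,2,3,4\}$ this is

$$G_{12,34}+G_{13,24}+G_{14,23}. \tag{4}$$

There are $\binom N4\le d^2/6$ such sums, about a third of the number of distinct entries of $G$. Store the data and the sums in an MDS code.

Suppose the master wants column $12$ of $G$. It downloads the $2N-3=O(\sqrt d)$ columns of $X$ whose labels meet $\{1,2\}$. These give $G_{12,a}$ for every such label $a$. They also give $G_{13,24}$ and $G_{14,23}$, so downloading (4) yields $G_{12,34}$. Every other missing entry is obtained in the same way.

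This cancellation pattern is familiar from coded caching [10], [11]. To reduce the number of sums to $d^{1+\epsilon}$, we need a better labelling of the features.

### B. Description of GSC and characterization of its recovery threshold

The next lemma is a version of the induced-matching construction of Alon, Moitra and Sudakov [9]. We include a proof because we need a bound for every feature.

**Lemma 1.** *For every $\epsilon>0$ there is $\delta\in(0,\frac12)$ such that, for all large $d$, there exist*

- *sets $L_b\subseteq[d]$, for $b\in[d]$, with $b\in L_b$ and $|L_b|\le d^{1-\delta}$, and*
- *at most $d^{1+\epsilon}$ classes of unordered pairs from $[d]$,*

*with the following property. If $a\notin L_b$, then $\{a,b\}$ belongs to a class whose other pairs are all contained in $L_b$.*

*Proof.* Fix an integer $q\ge1$ with $\log_{2q+1}20<\epsilon$. Let $p$ be the least positive integer with $(2q+1)^p\ge(pq^2+1)d$. Then $(2q+1)^p=d^{1+o(1)}$. The squared norm takes at most $pq^2+1$ values on $\{-q,\dots,q\}^p$, so we can label the features by distinct points of this cube that all have the same norm. Set

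$$L_b=\{b\}\cup\{a:|\langle a,b\rangle|>p\}.$$

For a uniformly random point $a$ of the cube, $\langle a,b\rangle$ is a sum of $p$ independent centered terms in $[-q^2,q^2]$. Hoeffding's inequality gives

$$|L_b|\le1+2(2q+1)^pe^{-p/(2q^4)}.$$

For large $d$ this is at most $d^{1-\delta}$, where $\delta=1/(3q^4\ln(2q+1))$.

Now consider the pairs $\{a,b\}$ of distinct labels with $|\langle a,b\rangle|\le p$, and group them by the vector $a+b$. There are at most $(4q+1)^p$ groups. Say that two pairs in a group *conflict* if a member of one is within squared distance $4p$ of a member of the other.

If $a'+b'=a+b$, then $\|a'-a\|=\|b'-b\|$. So every pair that conflicts with $\{a,b\}$ has a member within squared distance $4p$ of $b$, and that member determines the pair. The number of integer points this close to $b$, including $b$, is at most

$$e^{p/2}\Big(\sum_{i\in\mathbb Z}e^{-i^2/8}\Big)^p\le\big(\sqrt e\,(1+\sqrt{8\pi})\big)^p\le10^p .$$

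Greedy coloring therefore splits each group into at most $10^p$ classes without conflicts. For large $d$, the total number of classes is at most $20^p(2q+1)^p\le d^{1+\epsilon}$.

Finally, let $a\notin L_b$, and let $\{a',b'\}$ be another pair in the class of $\{a,b\}$. Since $a'=a+b-b'$ and $\|b\|=\|b'\|$,

$$\langle a',b\rangle=\langle a,b\rangle+\tfrac12\|b-b'\|^2>-p+2p=p .$$

Hence $a'\in L_b$. Exchanging $a'$ and $b'$ gives $b'\in L_b$. ∎

Let $K=\lceil(\Delta+d^{1+\epsilon})/s\rceil$, which is at most $n$ by hypothesis.

**Data encoding and placement.** By QR factorization, find an upper trapezoidal $R\in\mathbb R^{m_0\times d}$ with $R^\top R=G$ and nonnegative diagonal. Its trapezoid has $\Delta$ entries. For each class $\mathcal C$ of Lemma 1, compute

$$\sigma_{\mathcal C}=\sum_{\{a,b\}\in\mathcal C}G_{ab}.$$

List the entries of $R$ and these sums, pad the list with zeros, and cut it into $s$ stripes of length $K$. For each stripe $(v_0,\dots,v_{K-1})$, worker $j$ stores $\sum_ij^iv_i$.

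**Local computation.** For each $b$ in the support of $w$, the master needs two kinds of items:

- the columns of $R$ indexed by $L_b$;
- for each $a\notin L_b$, the sum belonging to the class of $\{a,b\}$.

Each worker returns its symbol from every stripe that contains a needed number. It sends at most $t(md^{1-\delta}+d)$ symbols.

**Aggregation and decoding.** Any $K$ replies determine these stripes by interpolation. For each $b$ in the support, inner products of the recovered columns give $G_{a'b'}$ for all $a',b'\in L_b$. In particular they give $G_{ab}$ for $a\in L_b$. For $a\notin L_b$, let $\mathcal C$ be the class of $\{a,b\}$. Then

$$G_{ab}=\sigma_{\mathcal C}-\sum_{\{a',b'\}\in\mathcal C\setminus\{\{a,b\}\}}G_{a'b'},$$

and Lemma 1 shows that every term on the right is known. The master thus recovers the required columns of $G$, and hence $Gw$.

The factor $R$ is smooth wherever the first $m_0$ columns of $X$ are independent, so the scheme is regular. This proves the upper bound in (3).

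### C. Complexity analysis of GSC

Encoding takes polynomial time, and workers answer a query by table lookup. For each queried column, the master may have to form up to $d^{2-2\delta}$ inner products. This can cost more than computing the column from a local copy of $X$. GSC therefore establishes what storage and communication permit. We do not claim that it improves running time.

## IV. Lower bounds on the minimum recovery threshold

We write $D$ for the derivative and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ for matrices. The use of Hessians to bound smooth communication goes back to Abelson [12]. The additional difficulty here is that nonlinear encoders contribute their own second derivatives.

### A. Smooth decoders and the degrees-of-freedom bound

**Lemma 2.** *Let $F$ and $F'$ be smooth maps near a point $x_0$. Suppose that $DF$ has constant rank there, and that $F(x)$ determines $F'(x)$. Then $F'=\chi\circ F$ near $x_0$, for a smooth map $\chi$ defined on a full neighborhood of $F(x_0)$.*

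*Proof.* By the constant rank theorem, there are local coordinates in which $F(x)=(x_1,\dots,x_i,0,\dots,0)$. Set $\chi(z)=F'(z_1,\dots,z_i,0,\dots,0)$. ∎

The rank of a smooth map is locally constant on a dense open set. We can therefore apply Lemma 2 to finitely many maps at a common point.

Consider a regular $K$-recoverable scheme and a set $S$ of $K$ workers. All standard basis vectors are allowed queries, so $(\rho_j(X))_{j\in S}$ determines $G$. By Lemma 2, the derivative of $X\mapsto G$ has rank at most $Ks$ on a nonempty open set. This set contains an $X$ of rank $m_0$.

At such an $X$, the image of $H\mapsto X^\top H+H^\top X$ consists of the symmetric forms that vanish on $\ker X\times\ker X$. Its dimension is

$$\binom{d+1}2-\binom{d-m_0+1}2=\Delta .$$

Hence $Ks\ge\Delta$, which completes the proof of Theorem 2. ∎

### B. Removing the effect of nonlinear encoding

Let $E_j$ be linear maps on a vector space $Y$. We say that a bilinear form $Q$ on $Y$ *splits over $S$* if

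$$Q(H,H')=\sum_{j\in S}Q_j(E_jH,E_jH')$$

for some bilinear forms $Q_j$.

Fix a regular $K$-recoverable scheme for dense queries, and a set $T$ of $K+1$ workers. Apply Lemma 2 to the maps $(X,w)\mapsto(\rho_j(X),w)$ and $(X,w)\mapsto((f_j)_{j\in S},w)$. This gives a point $(X_0,w_0)$ near which we may take all $\phi_j$ and $\psi_S$ to be smooth. Define

$$E_j=D\rho_j(X_0),\qquad Y=\{H\in\mathbb R^{m\times d}:\ D_Xf_j(X_0,w_0)H=0\text{ for all }j\in T\}.$$

Each $E_j$ has rank at most $s$, and $Y$ has codimension at most $(K+1)\ell$. For a symmetric $d\times d$ matrix $M$, let

$$Q_M(H,H')=\operatorname{tr}(HMH'^\top).$$

**Lemma 3.** *For each $K$-subset $S\subset T$, there is a space $\mathcal M_S$ of symmetric matrices, of codimension at most $Ks$, such that the restriction of $Q_M$ to $Y$ splits over $S$ for every $M\in\mathcal M_S$.*

*Proof.* Near $(X_0,w_0)$ we have

$$X^\top Xw=\psi_S\big((\phi_j(\rho_j(X),w))_{j\in S},\,w\big).$$

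Treat the stored vectors $u=(u_j)_{j\in S}\in\mathbb R^{Ks}$ as free variables near $u^0=(\rho_j(X_0))_{j\in S}$. Let $z(u)=(\phi_j(u_j,w_0))_{j\in S}$. Differentiating the identity in $w$ at $w_0$ gives

$$X^\top X=\Theta\big((\rho_j(X))_{j\in S}\big),\qquad \Theta(u)=A(z(u))+\sum_{j\in S}C_j(z(u))\,B_j(u_j). \tag{5}$$

Here $A=\partial_w\psi_S$, $C_j=\partial_{z_j}\psi_S$ and $B_j=\partial_w\phi_j$, all with $w=w_0$. Identity (5) describes the whole Gram matrix, although $z$ contains the replies to only one query.

Let $\mathcal M_S$ consist of the symmetric matrices orthogonal to all $Ks$ first partial derivatives of $\Theta$ at $u^0$. Its codimension is at most $Ks$.

Take $M\in\mathcal M_S$ and put $\theta=\langle M,\Theta\rangle$, so that $D\theta(u^0)=0$. Pair (5) with $M$ and differentiate twice at $X_0$. The second derivatives of the encoders are multiplied by $D\theta(u^0)$, and so they vanish. What remains is

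$$2Q_M(H,H')=D^2\theta(u^0)(\eta,\eta'),\qquad \eta=(E_jH)_{j\in S},\quad\eta'=(E_jH')_{j\in S}.$$

Write $\theta(u)=\vartheta(z(u),u)$, where

$$\vartheta(z,u)=\langle M,A(z)\rangle+\sum_{j\in S}\langle M,C_j(z)B_j(u_j)\rangle .$$

For $H,H'\in Y$ we have $Dz(u^0)\eta=Dz(u^0)\eta'=0$. The chain rule then leaves only

$$D^2\theta(\eta,\eta')=\sum_{j\in S}\Big[\partial_{z_j}\vartheta\cdot D^2_{u_j}\phi_j(\eta_j,\eta_j')+\big\langle M,\ C_j\,D^2B_j(\eta_j,\eta_j')\big\rangle\Big],$$

with all coefficients evaluated at the base point. The $j$th summand is a bilinear form in $(E_jH,E_jH')$. ∎

We will need one matrix of large rank that lies in every $\mathcal M_S$. The following is a standard argument in the style of Flanders [13].

**Lemma 4.** *A subspace of codimension $h$ in the real symmetric $d\times d$ matrices contains a matrix of rank at least $d-2h/(d+1)$.*

*Proof.* Let $M_0$ have the largest rank $\varrho$ in the subspace, and put $\nu=d-\varrho$. After a congruence, $M_0=\operatorname{diag}(J,0)$ with $J$ invertible. Write any other member $M$ in the same block form. For small $\lambda$, the Schur complement of $M_0+\lambda M$ must vanish:

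$$\lambda M_{22}-\lambda^2M_{12}^\top(J+\lambda M_{11})^{-1}M_{12}=0 .$$

Hence $M_{22}=0$ and $M_{12}^\top J^{-1}M_{12}=0$.

The blocks $M_{12}$ therefore form a subspace of $\mathbb R^{\varrho\times\nu}$ on which the nondegenerate quadratic form $\operatorname{tr}(M_{12}^\top J^{-1}M_{12})$ vanishes. Such a subspace has dimension at most $\varrho\nu/2$. Thus

$$h\ge\frac{\nu(\nu+1)}2+\frac{\varrho\nu}2=\frac{\nu(d+1)}2. \qquad ∎$$

### C. The cost of tolerating one straggler

The matrix supplied by Lemma 4 may be indefinite, so the next lemma makes no positivity assumption. The extremal subspaces in its proof are of Harder–Narasimhan type [14].

**Lemma 5.** *Let $(E_j)_{j\in T}$ be linear maps on a finite-dimensional space $Y$. If a bilinear form $Q$ on $Y$ splits over $T\setminus\{i\}$ for every $i\in T$, then*

$$\sum_{j\in T}\operatorname{rank}E_j\ \ge\ 2\operatorname{rank}Q .$$

*Proof.* For a subspace $U\subseteq Y$, let $\omega(U)=\sum_j\dim E_jU$. For $\alpha\ge0$, define

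$$g(\alpha)=\max_U\big(\alpha\dim U-\omega(U)\big),$$

and let $U_\alpha$ be a maximizer of least dimension. Every proper subspace $U'\subsetneq U_\alpha$ then satisfies

$$\omega(U_\alpha)-\omega(U')<\alpha\dim(U_\alpha/U'). \tag{6}$$

Fix $\alpha\in(0,4)$, and put $U=U_\alpha$ and $V=U_{4-\alpha}$.

*Step 1: splittings are unique on $U\times V$.* Suppose $\sum_jR_j=0$, where each $R_j$ is a bilinear form on $U\times V$ that factors through $E_j\times E_j$. Let $\tau=\sum_j\operatorname{rank}R_j$, and assume $\tau>0$.

Let $U'\subsetneq U$ be the common left kernel of the $R_j$, and $V'\subsetneq V$ their common right kernel. We have $\operatorname{rank}R_j\le\dim E_jU-\dim E_jU'$, and likewise for $V$. Summing over $j$ and using (6) gives

$$\dim(U/U')+\dim(V/V')>\frac\tau\alpha+\frac\tau{4-\alpha}\ge\tau. \tag{7}$$

Now write each $R_j$ as a sum of $\operatorname{rank}R_j$ products of linear functionals. The $\tau$ left factors define a map $U\to\mathbb R^\tau$ with kernel $U'$. The right factors define a map $V\to\mathbb R^\tau$ with kernel $V'$. Since $\sum_jR_j=0$, the two images are orthogonal. Their dimensions therefore add up to at most $\tau$, contradicting (7). Hence every $R_j$ is zero.

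*Step 2: $Q$ vanishes on $U\times V$.* By Step 1, all the given splittings agree term by term on $U\times V$. The $j$th term is zero in the splitting that omits $j$. So every term vanishes, and $Q(U,V)=0$. It follows that $\operatorname{rank}Q\le\operatorname{codim}U+\operatorname{codim}V$, that is,

$$\dim U_\alpha+\dim U_{4-\alpha}\le2\dim Y-\operatorname{rank}Q. \tag{8}$$

*Step 3: integration.* The function $g$ is continuous and piecewise linear, with $g(0)=0$. Away from its breakpoints, $g'(\alpha)=\dim U_\alpha$. By (8),

$$4\dim Y-\omega(Y)\le g(4)=\int_0^2\big(\dim U_\alpha+\dim U_{4-\alpha}\big)\,d\alpha\le4\dim Y-2\operatorname{rank}Q .$$

Thus $\omega(Y)\ge2\operatorname{rank}Q$. ∎

### D. Proof of Theorem 1

Intersect the $K+1$ spaces $\mathcal M_{T\setminus\{i\}}$ from Lemma 3. The intersection has codimension at most $(K+1)Ks$. By Lemma 4, it contains a matrix $M$ with

$$\operatorname{rank}M\ge d-\frac{2(K+1)Ks}{d}.$$

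The form $Q_M$ has rank $m\operatorname{rank}M$ on $\mathbb R^{m\times d}$. Restricting both arguments to $Y$ lowers the rank by at most $2(K+1)\ell$. The restriction splits over every $T\setminus\{i\}$, so Lemma 5 gives

$$(K+1)s\ \ge\ 2md-\frac{4(K+1)Kms}{d}-4(K+1)\ell .$$

This is (2).

For the second assertion, PCR achieves $2k-1$ with $\ell=d$ [1, Theorem 1], and the case $k=1$ is trivial. Let $k\ge2$. A better scheme would be $K$-recoverable with $K=2k-2<n$. Dividing (2) by $md$ would then give

$$2\le(2k-1)\Big(\frac1k+\frac{8m}{d}+\frac{4\ell}{md}\Big)\le(2k-1)\Big(\frac1k+\frac1{2k^2}\Big)=2-\frac1{2k^2},$$

a contradiction. ∎

### E. Proof of Corollary 1

Choose $0<\epsilon<2c-1$, and take $\delta$ from Theorem 2.

**Dense queries.** We have $m=o(d)$ and $d\le\ell=o(md)$, so Theorem 1 eventually applies. Since PCR is sample-linear, both entries in the first row of Table I equal $2k-1$.

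**Sparse queries, nonlinear encoding.** Since $m\ge d^\delta$, we have $\ell\ge t(md^{1-\delta}+d)$. Eventually $\binom m2\ge d^{1+\epsilon}$, so $\Delta+d^{1+\epsilon}\le md=ks$. Also $\Delta/s=k\big(1-\frac{m-1}{2d}\big)>k-1$ eventually. Both sides of (3) therefore equal $k$.

**Sparse queries, sample-linear encoding.** PCR gives the upper bound. For the lower bound, consider a $K$-recoverable scheme with $K<n$, and use only the query $w=e_1$. By Lemma 2, we may take the computation and decoding functions to be smooth near some $X_0$. Define $T$ and $Y$ as in Section IV-B, so that now $E_jH=P_jH$.

Differentiate the decoding identity twice in $X$. For $H\in Y$ and any $H'$, the term containing $D^2\psi_S$ vanishes. Hence, for each $K$-subset $S\subset T$,

$$(H^\top H'+H'^\top H)e_1=\sum_{j\in S}\beta_j(P_jH,P_jH')$$

for some $\mathbb R^d$-valued bilinear maps $\beta_j$.

Let $Y'=\{H\in Y:He_1=0\}$, and take $H,\tilde H\in Y'$. With $H'=\tilde He_be_1^\top$, the left side is $H^\top\tilde He_b$, and $P_jH'$ is a linear function of $P_j\tilde H$. Taking the $b$th coordinate and summing over $b$ shows that $\langle H,\tilde H\rangle$ splits over $S$.

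This form is positive definite on $Y'$, and $\dim Y'\ge m(d-1)-(K+1)\ell$. Lemma 5 gives

$$(K+1)(s+2\ell)\ge2m(d-1).$$

For $K\le2k-2$, the left side is at most $(2-\frac1k+o(1))md$, which is eventually too small. The optimal threshold is therefore $2k-1$. ∎
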